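# Rank Bounds on the Message Length of Separable Coupling Constraints in Multi-Agent Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Separable methods for distributed model predictive control replace each coupling constraint by local constraints and a shared vector, which neighboring agents exchange at every iteration. We ask how short this vector can be when the feasible set must be preserved exactly. For $q$ smooth constraints between two agents, the answer depends on the rank $r$ of a restricted mixed Hessian. We work near a regular point where this rank is constant, and we require that the shared vector admit a $C^2$ choice on a dense open set. Equality constraints then need at least $q+r$ shared numbers, an explicit construction uses $q+2r$, and every value in between is the minimum for some polynomial coupling. A single inequality needs exactly $1+r$ numbers. On a tree network, this minimum is attained on all edges at once, with convex local constraints if the original constraint is strongly convex. For polynomial equalities whose regular points are dense, the largest rank determines the shortest global semialgebraic reformulation within a factor of two.**

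***Index Terms*— distributed model predictive control, separable optimization, coupling constraints, communication complexity, message spaces.**

## I. Introduction

In the SOD-MPC method of Shorinwa and Schwager [1], each coupling constraint is written as $\phi^i_{ij}(x_i,u_i)=\phi^j_{ij}(x_j,u_j)$, with both sides in $\mathbb R^{n_{ij}}$. An agent transmits only the value of its own side, so $n_{ij}$ is the length of every message on the edge $(i,j)$.

Any constraint can be put in this form by adding local variables and local constraints. The construction in [1] gives each agent a copy of its neighbor's variables, which takes $2n$ numbers for the bilinear constraint $x_i^{\mathsf T}x_j=0$ in $\mathbb R^n$. Its authors remark that more efficient decompositions exist, without pursuing them.

We ask for the smallest $n_{ij}$ over all exact reformulations. Counting variables or constraints does not answer this question. For example, let two agents hold symmetric $n\times n$ matrices $X$ and $Y$, near a point where $X+Y$ is positive semidefinite with a simple zero eigenvalue. Copying one matrix takes $n(n+1)/2$ numbers. We show that the constraint $\det(X+Y)=0$ needs exactly $2n-1$, while the constraint $X+Y\succeq0$, whose boundary is that same surface, needs exactly $n$.

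### Contributions

We associate a *coupling rank* $r$ with $q$ smooth constraints. Our local results concern regular points where $r$ is locally constant. Our lower bounds apply to all *tame* reformulations, a class that includes the semialgebraic ones.

- For equality constraints, the minimum message length lies between $q+r$ and $q+2r$, and every value in this range occurs. The construction uses only the constraint function and its first derivatives.
- For polynomial equalities with dense regular points and largest rank $r^\star$, the global semialgebraic minimum lies between $q+r^\star$ and $2(q+r^\star)-1$.
- For one inequality, the minimum is exactly $1+r$. When the inequality couples many agents on a tree, one reformulation attains the minimum on every edge and preserves strong convexity.

## II. Related Works

Distributed nonlinear model predictive control usually obtains a separable problem by copying variables [1], [2]. Special devices exist for particular constraints, such as a shared separating hyperplane for collision avoidance [3]. Complexity results for coupled problems count communication rounds under affine constraints [4], or the bits needed to coordinate an approximate solution [5]. We instead count the dimension of an exact reformulation.

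Abelson [6] showed that evaluating a function by an exchange of smooth real messages takes at least as many messages as the rank of its mixed Hessian. In that model the rank gives no upper bound: Luo and Tsitsiklis [7] found functions of bounded rank that need arbitrarily many messages.

Our setting is closer to the verification model of mechanism design [8], [9], in which each agent checks a proposed message against its own data. There, Hurwicz [9] and Chen [10] obtained lower bounds from bordered mixed Hessians, and the existence of a mechanism is characterized by integrability conditions on unknown distributions [11]. The equality case of our Theorem 1 adapts these lower bounds. Our main contribution is a converse, in which the rank also bounds the message length from above, with the best possible constant. We are not aware of an earlier general upper bound of this kind, or of the exact formula for inequalities.

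Our tools are classical. Lemma 1 is a coordinate form of the structure theorem for canonical relations of constant rank [12, Sec. 4.3]. The construction in Theorem 2 is a nonlinear counterpart of the skeleton decomposition of a matrix [13]. Darboux's theorem has been combined with convexity in economic aggregation [14], and simultaneous minimality on trees is known for linear codes [15].

Sections III and IV give the background and define the problem. We treat equalities in Section V and inequalities in Section VI, work through examples in Section VII, and conclude in Section VIII.

## III. Preliminaries and Notation

Smooth means $C^\infty$. Subscripts denote partial Jacobians. We use the following standard results.

**Pfaff–Darboux theorem** [16, Ch. II]. Let $\theta$ be a nowhere vanishing smooth one-form such that $d\theta$ has constant rank $2r$ on $\ker\theta$. Then, locally, $\theta=\rho\,(dt-p^{\mathsf T}ds)$, where $\rho\neq0$ and the $2r+1$ functions $t,s_1,\dots,s_r,p_1,\dots,p_r$ have independent differentials.

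**Semialgebraic geometry** [17]. Sets defined by first-order formulas over the real field are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic function on a manifold is $C^2$ on a dense open subset. Taking closures preserves dimension. If all nonempty fibers of a semialgebraic map on a $d$-dimensional set have dimension at least $k$, then its image has dimension at most $d-k$. By cell decomposition, a semialgebraic set of dimension at most $m$, where $m\ge1$, has a semialgebraic injection into $\mathbb R^m$.

## IV. Problem Formulation

Let $x\in\mathbb R^a$ and $y\in\mathbb R^b$ collect the variables of two neighboring agents. Let $\phi(x,y)\in\mathbb R^q$ be smooth, with $q\geq1$, and put $\Sigma=\{\phi=0\}$. The feasible set $\mathcal S$ of the coupling is either $\Sigma$ or $\{\phi\le0\}$.

**Definition 1** (Splitting)**.** *A splitting of $\mathcal S$ of width $m$ on $U\times V$ is a pair of sets $\mathcal A\subseteq U\times\mathbb R^m$ and $\mathcal B\subseteq V\times\mathbb R^m$ such that, for $(x,y)\in U\times V$,*

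$$(x,y)\in\mathcal S\iff \exists\,c\in\mathbb R^m:\ (x,c)\in\mathcal A,\ \ (y,c)\in\mathcal B. \tag{1}$$

*We call such a $c$ a witness. The splitting is local at a point if $U\times V$ is a neighborhood of that point, and global if $U\times V=\mathbb R^a\times\mathbb R^b$.*

If each agent keeps its own copy of $c$, a splitting has the separable form of [1] with $n_{ij}=m$. Conversely, any such form gives a splitting, whatever private variables it uses: take $c$ to be the common value of the two sides.

**Definition 2** (Coupling Rank)**.** *A point $z=(x,y)\in\Sigma$ is regular if both $\phi_x$ and $\phi_y$ have rank $q$. For $\lambda\in\mathbb R^q$, let $H=(\lambda^{\mathsf T}\phi)_{xy}\in\mathbb R^{a\times b}$. The coupling rank $r(z,\lambda)$ at a regular point is the rank of the bilinear form $u^{\mathsf T}Hv$ on $\ker\phi_x\times\ker\phi_y$.*

Choosing bases in which $\phi_x=[I\ \ 0]$ and $\phi_y=[I\ \ 0]$ shows that

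$$K=\begin{bmatrix}H&\phi_x^{\mathsf T}\\ \phi_y&0\end{bmatrix}\quad\text{has rank }2q+r. \tag{2}$$

In particular, $r$ is lower semicontinuous.

One real number can encode all of $x$ by interleaving digits, so lower bounds need a regularity condition.

**Definition 3** (Tameness)**.** *A splitting is tame if a witness can be chosen as a $C^2$ function on a dense open subset of the regular points of $\Sigma\cap(U\times V)$.*

For polynomial $\phi$, every semialgebraic splitting is tame, by Section III. Our local constructions use the following assumption.

**Assumption 1.** *The point $\bar z$ is regular, and for some $\bar\lambda$ the coupling rank equals a constant $r$ on a neighborhood of $(\bar z,\bar\lambda)$ in $\Lambda=\Sigma\times\mathbb R^q$.*

By semicontinuity, Assumption 1 holds on a dense open set of regular points. When $q=1$, we take $\bar\lambda=1$.

## V. Equality Couplings

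We begin with a lower bound, which also covers inequalities.

**Theorem 1** (Lower Bound)**.** *Let $\bar z$ be regular and $\lambda\in\mathbb R^q$. Every tame local splitting of $\{\phi=0\}$ or $\{\phi\le0\}$ at $\bar z$ has width $m\ge q+r(\bar z,\lambda)$.*

*Proof.* Choose a nonempty open set of regular points near $\bar z$ on which $r(\cdot,\lambda)\ge r(\bar z,\lambda)$ and the witness is $C^2$ with constant rank. A nonempty level set $M$ of the witness is then a $C^2$ submanifold of $\Sigma$ of codimension at most $m$.

Let $(x,y),(\tilde x,\tilde y)\in M$. These points share a witness, so $(\tilde x,y)\in\mathcal S$. Hence each component of $\phi(\tilde x,y)$, as a function of $(\tilde x,\tilde y)\in M$, has a maximum at $(x,y)$. Every vector $(u,v)$ tangent to $M$ therefore satisfies $\phi_xu=0$. Since $M\subseteq\Sigma$, it also satisfies $\phi_yv=0$. Thus $TM$ lies in

$$D=\ker\phi_x\oplus\ker\phi_y,$$

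which has codimension $q$ in $T\Sigma$.

It follows that $\theta=\lambda^{\mathsf T}\phi_x\,dx$ vanishes on $M$, and so does

$$d\theta=\sum_{k,l}H_{kl}\,dy_l\wedge dx_k. \tag{3}$$

On $D$, this form has rank $2r(\cdot,\lambda)$. A subspace on which it vanishes has codimension at least $r(\cdot,\lambda)$ in $D$. Adding the two codimensions proves the claim. □

For the upper bound, suppose Assumption 1 holds and translate $\bar z$ to the origin. Extend the last $q$ rows of $K$ to a row basis, and its last $q$ columns to a column basis. This partitions the coordinates as $x=(x',x'')$ and $y=(y',y'')$, with $x',y'\in\mathbb R^{q+r}$, so that

$$K'=\begin{bmatrix}H_{x'y'}&\phi_{x'}^{\mathsf T}\\ \phi_{y'}&0\end{bmatrix}$$

is invertible at $(\bar z,\bar\lambda)$.

In place of full copies of $x$ and $y$, we use *proxies* $\xi=(\xi',0)$ and $\eta=(\eta',0)$. The feasible pairs of proxies form the set

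$$\Sigma_0=\{(\xi,\eta):\phi(\xi,\eta)=0\}.$$

Since $\phi_{x'}$ has rank $q$, this is a manifold of dimension $q+2r$ near the origin. The shared vector $c$ consists of local coordinates on $\Sigma_0$, so it determines $(\xi,\eta)$. With private variables $\mu,\nu\in\mathbb R^q$ near $\bar\lambda$, the two agents respectively enforce

$$\phi(x,\eta)=0,\qquad \mu^{\mathsf T}\phi_{y'}(x,\eta)=\bar\lambda^{\mathsf T}\phi_{y'}(\xi,\eta), \tag{4}$$

$$\phi(\xi,y)=0,\qquad \nu^{\mathsf T}\phi_{x'}(\xi,y)=\bar\lambda^{\mathsf T}\phi_{x'}(\xi,\eta). \tag{5}$$

Each agent must be feasible against its neighbor's proxy, and must exert on it the same constraint force as its own proxy does. Neither agent evaluates $\phi(x,y)$. To show that these checks are nevertheless exact, we define maps on $\Lambda$ by

$$\pi_1=(x,\lambda^{\mathsf T}\phi_x),\qquad \pi_2=(y,\lambda^{\mathsf T}\phi_y).$$

**Lemma 1** (Product Coordinates)**.** *Under Assumption 1, a neighborhood of $(\bar z,\bar\lambda)$ in $\Lambda$ has a smooth parametrization $\Psi(x'',y'',w)$, with $w\in\Sigma_0\times\mathbb R^q$, such that:*

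1. *$\Psi(0,0,w)=w$, and the $x''$ and $y''$ coordinates of $\Psi$ equal its first two arguments;*
2. *$\pi_1\circ\Psi$ does not depend on $y''$, and $\pi_2\circ\Psi$ does not depend on $x''$;*
3. *locally, the fibers of $\pi_2$ are the sets on which $(y'',w)$ is constant.*

*If $\phi$ is analytic, so is $\Psi$.*

*Proof.* See Appendix A. □

By item 2, the $x$ and $y$ components of $\Psi$ have the form $\alpha(x'',w)$ and $\beta(y'',w)$, and

$$\phi\big(\alpha(x'',w),\beta(y'',w)\big)=0. \tag{6}$$

**Theorem 2** (Proxy Splitting)**.** *Under Assumption 1, the constraints (4) and (5), with $(c,\mu,\nu)$ restricted to small neighborhoods, give a local splitting of $\Sigma$ at $\bar z$ of width $q+2r$. The witness is unique and depends smoothly on $(x,y)\in\Sigma$.*

*Proof.* Put $w(c)=(\xi,\eta,\bar\lambda)$. The point $\Psi(x'',0,w(c))$ has the same image under $\pi_2$ as $w(c)$. It therefore has the form $(\alpha(x'',w(c)),\eta,\mu)$ and solves (4).

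Up to the order of the equations, the Jacobian of (4) with respect to $(x',\mu)$ at the base point is $K'^{\mathsf T}$. By the implicit function theorem, this solution is locally the only one. Hence (4) is solvable in $\mu$ exactly when $x=\alpha(x'',w(c))$. Likewise, (5) is solvable in $\nu$ exactly when $y=\beta(y'',w(c))$. By (6), the two local constraints imply $\phi(x,y)=0$.

For the converse, consider the map $(x'',y'',c)\mapsto(\alpha,\beta)\in\Sigma$. Its differential at the base point is injective, because the map preserves $(x'',y'')$ and parametrizes $\Sigma_0$ when these vanish. Its domain has dimension

$$a+b-2(q+r)+(q+2r)=a+b-q=\dim\Sigma.$$

The map is therefore a local diffeomorphism onto $\Sigma$. After shrinking $U$ and $V$, its inverse gives the unique witness. □

The reformulated feasible set is thus locally diffeomorphic to the original one, so the reformulation neither creates nor removes local minimizers there, for any objective.

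Next we show that no better bounds in terms of $q$ and $r$ exist. Put $n=r+1$. For $0\le j\le r$, let $\mathcal X_j$ be the space of symmetric $n\times n$ matrices supported on the last row, the last column, and the first $j$ diagonal entries. Let $\mathcal X\supseteq\mathcal X_j$ be a linear space of symmetric matrices. The first agent holds $(X,\chi)\in\mathcal X\times\mathbb R^{q-1}$. The second holds an arbitrary symmetric matrix $Y$ and a vector $\chi'\in\mathbb R^{q-1}$. Their coupling is

$$\det(X+Y)=0,\qquad \chi-\chi'=0. \tag{7}$$

**Theorem 3** (Sharpness)**.** *At a solution of (7) where the leading $r\times r$ block of $X+Y$ is invertible, Assumption 1 holds with rank $r$, and every tame local splitting has width at least $q+r+j$. For $\mathcal X=\mathcal X_j$, this width is attained. Thus every integer from $q+r$ to $q+2r$ occurs as a minimum width.*

*Proof.* At such a point, the kernel of $Z=X+Y$ is spanned by a vector $v$ with $v_n=1$. The gradient of the determinant is a nonzero multiple of $vv^{\mathsf T}$. By the Schur complement formula, its Hessian on directions with $v^{\mathsf T}Ev=v^{\mathsf T}E'v=0$ is a nonzero multiple of $(Ev)^{\mathsf T}Z^{+}(E'v)$, where $Z^+$ is the pseudoinverse. The map $E\mapsto Ev$ is a bijection from $\mathcal X_0$ to $\mathbb R^n$. Hence the point is regular, and the coupling rank is $n-1=r$ whenever $\lambda_1\ne0$.

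For $\mathcal X=\mathcal X_j$, sharing $(X,\chi)$ gives width $(n+j)+(q-1)=q+r+j$.

For the lower bound, take $M$ as in the proof of Theorem 1. Shrink it so that its projections onto the two agents' variables have constant rank and their images are manifolds. All points of $M$ share a witness, so the product of these images lies in $\Sigma$. In particular, $\chi$ and $\chi'$ are constant on $M$.

We obtain manifolds $A\subseteq\mathcal X$ and $B$ of symmetric matrices with $\det(X+Y)=0$ on $A\times B$. After further shrinking, the leading block is invertible throughout. Since $\dim M\le\dim A+\dim B$,

$$m\ge\operatorname{codim}A+\operatorname{codim}B+q-2, \tag{8}$$

where the codimensions are taken in the two matrix spaces.

Fix $X\in A$ and $Y\in B$, with kernel vector $v$. Let $e_A$ and $e_B$ be the dimensions of $(T_XA)v$ and $(T_YB)v$. Two families of linear functionals on $\mathcal X$ vanish on $T_XA$.

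The first family consists of $E\mapsto u^{\mathsf T}Ev$ with $u\perp(T_XA)v$. It has dimension $n-e_A$, and its members vanish on $\mathcal X_v=\{E\in\mathcal X:Ev=0\}$.

For the second family, let $\tilde Y\in B$ and write the kernel vector of $X+\tilde Y$ as $v+d(\tilde Y)$, with $d_n=0$. Since $\det(\cdot+\tilde Y)$ vanishes on $A$, the functional $E\mapsto(v+d)^{\mathsf T}E(v+d)$ vanishes on $T_XA$. For each $l\le j$, the space $\mathcal X_v$ contains a matrix whose leading block has a single nonzero entry, equal to $1$, at $(l,l)$. On this matrix the functional equals $d_l^2$. Therefore

$$\operatorname{codim}A\ge n-e_A+\dim\operatorname{span}\{(d_1^2,\dots,d_j^2):\tilde Y\in B\}.$$

Differentiating $(X+\tilde Y)(v+d)=0$ at $Y$ in a direction $E\in T_YB$ gives $Z\dot d=-Ev$. Thus $\dot d$ ranges over a space of dimension $e_B$, and $(\dot d_1,\dots,\dot d_j)$ ranges over a space $L$ of dimension at least $e_B-(r-j)$. Since $d(Y)=0$, taking limits shows that the span above contains the entrywise square of every vector in $L$. The squares of a reduced echelon basis of $L$ are independent. Consequently,

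$$\operatorname{codim}A\ge n-e_A+e_B-(r-j).$$

The second agent's space contains $\mathcal X_r$, so the same argument gives $\operatorname{codim}B\ge n-e_B+e_A$. Substituting both bounds in (8) yields $m\ge q+r+j$. □

### A. Global Splittings of Polynomial Couplings

For polynomial constraints, the rank also controls the width globally, including at singular points.

**Theorem 4** (Global Width)**.** *Let $\phi$ be polynomial.*

*(a) Suppose that $\Sigma$ is nonempty and its regular points are dense. Let $r^\star$ be the largest coupling rank over all regular points and all $\lambda$. The minimum width $m$ of a global semialgebraic splitting of $\Sigma$ satisfies*

$$q+r^\star\le m\le 2(q+r^\star)-1.$$

*(b) Without any assumption on $\Sigma$, let $R$ be the largest rank of $H$ over all $(x,y,\lambda)$. For every semialgebraic $\mathcal K\subseteq\mathbb R^q$, the set $\{\phi\in\mathcal K\}$ has a global semialgebraic splitting of width $2(q+R)-1$.*

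*Proof.* (a) Theorem 1 gives the lower bound. For the upper bound, write the components of $\phi$ as $f_k(x)^{\mathsf T}g(y)$, for $k=1,\dots,q$, where $g$ is a vector of monomials. For a subspace $W$, define

$$A_W=\{x:f_k(x)\in W\ \text{for all }k\},\qquad B_W=\{y:g(y)\perp W\}.$$

Then $A_W\times B_W\subseteq\Sigma$. We cover $\Sigma$ by a low-dimensional family of these products.

Let $\Lambda^\circ$ consist of the points $(z,\lambda)$ at which $z$ is regular, $\lambda\ne0$, and the rank is locally constant. It is semialgebraic, has dimension $a+b$, and is dense in $\Lambda$. For $\zeta\in\Lambda^\circ$, take the span of the vectors $f_k(\tilde x)$ over all $k$ and all points $(\tilde x,\tilde y,\tilde\lambda)$ of the fiber of $\pi_2$ through $\zeta$ within distance $\epsilon$ of $\zeta$. This span is the same for all small $\epsilon$, and we call it $W(\zeta)$. Identifying subspaces with orthogonal projectors makes $W$ a semialgebraic map.

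In the coordinates of Lemma 1, $W$ is the span of $f_k(\alpha(\tilde x'',w))$ for $\tilde x''$ near $x''$. By analyticity, this equals the span over the whole connected coordinate domain. Thus $W$ depends only on $w$. Moreover, (6) shows that the point $(x,y)$ underlying $\zeta$ lies in $A_{W(\zeta)}\times B_{W(\zeta)}$.

The map $W$ is also unchanged by positive scaling of $\lambda$. Scaling fixes $x''$ and $y''$, so it supplies one further independent direction. Each nonempty fiber of $W$ therefore has dimension at least $a+b-2(q+r^\star)+1$. The closure $\mathcal W$ of the image is compact and has dimension at most $2(q+r^\star)-1$.

The conditions $x\in A_W$ and $y\in B_W$ are closed in $(x,y,W)$. By compactness, the union of $A_W\times B_W$ over $W\in\mathcal W$ is closed. It contains a dense subset of $\Sigma$, so it equals $\Sigma$. A semialgebraic injection of $\mathcal W$ into $\mathbb R^{2(q+r^\star)-1}$ completes the splitting.

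(b) Give the agents private variables $s,t\in\mathbb R^q$, respectively, and apply (a) to $\phi(x,y)-s-t=0$. Every solution is regular, with coupling rank equal to the rank of $H$. Then add the local constraints $s\in\mathcal K$ and $t=0$. □

**Remark 1.** The witnesses in Theorem 4 can be discontinuous. The theorem bounds what the agents must share, but does not assert that the resulting local problems are easy to solve.

## VI. Inequality Couplings

For a single inequality, the lower bound of Theorem 1 is exact. We call a scalar function *positively curved* at one of its zeros if its gradient there is nonzero and its Hessian is positive definite on the tangent space of the zero set. A strongly convex function has this property at every zero with nonzero gradient.

**Lemma 2** (Splitting One Edge)**.** *Let $q=1$ and let Assumption 1 hold. There are smooth scalar functions $h_1(x,c)$ and $h_2(y,c)$, with $c\in\mathbb R^{1+r}$, and a smooth map $c(x,y)$ with $c(\bar z)=0$, such that near $(\bar z,0)$:*

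1. *$h_1\le0$ and $h_2\le0$ imply $\phi\le0$, and $\phi\le0$ implies both inequalities at $c=c(x,y)$;*
2. *$\partial_ch_1\ne0$, and $(x,y)\mapsto(x,c(x,y))$ is a submersion from $\Sigma$ to $\{h_1=0\}$, along which $\partial_xh_1$ is a positive multiple of $\phi_x$; the symmetric statements hold for $h_2$;*
3. *if $\phi$ is positively curved at $\bar z$, then $h_1$ and $h_2$ are positively curved at the corresponding points.*

*Proof.* See Appendix B. □

Now let a smooth scalar function $\phi(x_1,\dots,x_N)$ couple $N$ agents that communicate over a tree. A splitting over the tree assigns a shared vector $c_e$ to each edge, and constrains each $x_i$ jointly with the vectors on its incident edges. Tameness refers to all these vectors together. Removing an edge $e$ divides the variables into two groups, to which Definition 2 applies.

**Theorem 5** (Exact Width on Trees)**.** *Suppose that Assumption 1 holds at $\bar z$ for the two groups of every edge $e$, with rank $r_e$. Then $\{\phi\le0\}$ has a tame local splitting at $\bar z$ of the form*

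$$h_i\big(x_i,(c_e)_{e\ni i}\big)\le0,\qquad i=1,\dots,N,$$

*where each $h_i$ is a smooth scalar function and $c_e$ lies in a ball in $\mathbb R^{1+r_e}$. No tame local splitting has smaller width on any edge. If $\phi$ is positively curved at $\bar z$, all $h_i$ can be taken strongly convex.*

*Proof.* Merging the agents on each side of $e$ turns a splitting over the tree into a two-agent splitting with shared vector $c_e$. Theorem 1 then gives the lower bound.

For existence, we prove the analogues of items 1 and 3 of Lemma 2 by induction on $N$. For $N=1$, take $h_1=\phi$. Otherwise, apply Lemma 2 to an edge $e$ and treat $c_e$ as an additional variable of each endpoint. Each of the two subtrees now carries one inequality. We check that the inequality $h_1\le0$ inherits the hypotheses; the other side is symmetric.

Let $e'$ be an edge of its subtree, and let $\hat x$ collect the variables on the side of $e'$ away from $e$. Item 2 gives $\partial_{\hat x}h_1\ne0$ and $\partial_{c_e}h_1\neq0$, so the base point is regular for $e'$. The submersion in item 2 pulls the form $\partial_{\hat x}h_1\,d\hat x$ back to a positive multiple of $\hat\theta=\phi_{\hat x}\,d\hat x$ on $\Sigma$.

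By (3), $2r_{e'}$ is the rank of $d\hat\theta$ on $\ker\hat\theta$. This rank is unchanged when a one-form is multiplied by a nonvanishing function or pulled back by a submersion. Hence $h_1$ has constant coupling rank $r_{e'}$ across $e'$. Positive curvature is inherited by item 3.

The induction hypothesis therefore applies to both subtrees, and the implications and smooth witness maps compose. Choose neighborhoods of the variables, and balls for the vectors $c_e$, on which the implications hold. Then shrink the neighborhoods of the variables so that the witnesses stay in those balls.

Finally, if $h_i$ is positively curved, then for large $\gamma$ the function $h_i+\gamma h_i^2$ is strongly convex near the base point and has the same sign as $h_i$ there. □

## VII. Examples

### A. Bilinear Constraints

Consider the constraint $x^{\mathsf T}y=0$ from [1], in $\mathbb R^n$ with $n\ge2$. At a solution with $x,y\ne0$, the form $u^{\mathsf T}v$ on $y^\perp\times x^\perp$ has left kernel spanned by $x$. Thus $r=n-2$, and at least $n-1$ numbers are needed.

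This width is attained globally. The agents share a line through the origin, which must contain $x$ and be orthogonal to $y$. Such lines form a semialgebraic set of dimension $n-1$.

### B. Collision Avoidance

For $\|x-y\|\ge\delta$ in $\mathbb R^d$, with $\delta>0$, the rank is $d-1$, so the minimum local width on the boundary is $d$. The shared hyperplane of [3], which has $d$ degrees of freedom, is therefore optimal even for spherical agents.

Encoding several stages jointly saves nothing when their variables are independent. Suppose that scalar inequalities in disjoint groups of variables are all active and satisfy Assumption 1 with ranks $r_\tau$. Theorem 1 with $\lambda=(1,\dots,1)$, together with Lemma 2 at each stage, shows that the minimum local width is $\sum_\tau(1+r_\tau)$.

### C. Matrix Constraints

Let $X$ and $Y$ be arbitrary symmetric $n\times n$ matrices, near a point where $X+Y\succeq0$ has corank one. After a common permutation of rows and columns, its leading block is invertible. Theorems 2 and 3, with $j=r=n-1$, give minimum width $2n-1$ for $\det(X+Y)=0$. Near the same point, $X+Y\succeq0$ is equivalent to $-\det(X+Y)\le0$, so Theorem 5 gives minimum width $n$.

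The latter value does not extend across singular boundary points. If $(X,-X)$ and $(X',-X')$ share a witness, then $X-X'$ and $X'-X$ are both positive semidefinite, so $X=X'$. A global semialgebraic splitting of $X+Y\succeq0$ therefore needs all $n(n+1)/2$ numbers.

## VIII. Conclusion

At regular points of constant rank, one matrix of derivatives governs how much two agents must share in a tame, exact reformulation. Its rank fixes the local message length of a single inequality, simultaneously across a tree. For equalities, it confines the length to an interval in which every value occurs. These results concern the length of each message. We have not analyzed how the choice of splitting affects the number of iterations of SOD-MPC, and we leave open the exact width of several active inequalities in overlapping variables.

## IX. Appendix

### A. Proof of Lemma 1

The tangent vectors of $\Lambda$ are the triples $(u,v,\ell)$ with $\phi_xu+\phi_yv=0$. Let $\omega=d(\lambda^{\mathsf T}\phi_x\,dx)$, where $\lambda$ now varies. Then

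$$\omega\big((u,v,\ell),(\tilde u,\tilde v,\tilde\ell)\big)=\tilde u^{\mathsf T}(Hv+\phi_x^{\mathsf T}\ell)-u^{\mathsf T}(H\tilde v+\phi_x^{\mathsf T}\tilde\ell).$$

Direct differentiation gives

$$E_1:=\ker d\pi_1=\{(0,v,\ell):K(v,\ell)=0\},$$
$$E_2:=\ker d\pi_2=\{(u,0,\ell):K^{\mathsf T}(u,\ell)=0\}.$$

We claim that $\ker\omega=E_1\oplus E_2$. Let $(u,v,\ell)\in\ker\omega$. Varying $\tilde\ell$ gives $\phi_xu=0$, and hence $\phi_yv=0$. Varying $(\tilde u,\tilde v)$ over the kernel of $[\phi_x\ \ \phi_y]$ gives a vector $\ell_2$ with

$$Hv+\phi_x^{\mathsf T}\ell=\phi_x^{\mathsf T}\ell_2,\qquad -H^{\mathsf T}u=\phi_y^{\mathsf T}\ell_2.$$

Thus $(u,v,\ell)=(0,v,\ell-\ell_2)+(u,0,\ell_2)\in E_1+E_2$. The reverse inclusion follows by substitution, and the sum is direct because $\phi_x^{\mathsf T}$ is injective.

Since $K$ has constant rank $2q+r$ and $K'$ is invertible, $dy''$ is an isomorphism on $E_1$ and $dx''$ is an isomorphism on $E_2$. Take the frames of $E_1$ and $E_2$ that these isomorphisms map to the standard bases.

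The kernel of a closed two-form of constant rank is closed under Lie brackets. The bracket of any two frame fields therefore lies in $E_1\oplus E_2$. It also annihilates $x''$ and $y''$, because their derivatives along the frame fields are constant. Hence all these brackets vanish.

Let $\Psi(x'',y'',w)$ be the joint flow of these commuting fields from $w$, for times $(x'',y'')$. The fields span a complement to the tangent space of $\Sigma_0\times\mathbb R^q=\{x''=0,\ y''=0\}$, so $\Psi$ is a local diffeomorphism satisfying item 1. Item 2 follows from the definitions of $E_1$ and $E_2$. Item 3 follows from the constant rank theorem for $\pi_2$. If $\phi$ is analytic, so are the fields and their flows. □

### B. Proof of Lemma 2

*Choice of coordinates.* On $\Sigma$, let $\theta=\phi_x\,dx=-\phi_y\,dy$. Its kernel is $D=\ker\phi_x\oplus\ker\phi_y$, on which $d\theta$ has rank $2r$ by (3). The Pfaff–Darboux theorem gives

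$$\theta=\rho\,(dt-p^{\mathsf T}ds). \tag{9}$$

After an affine change of $(t,s,p)$, we may assume that these functions vanish at $\bar z$ and that $\rho(\bar z)=1$.

At $\bar z$, the map $(ds,dp)$ sends $D$ onto $\mathbb R^{2r}$ and identifies $d\theta$ with the pullback of the standard symplectic form. By (3), $d\theta$ vanishes on each of $0\oplus\ker\phi_y$ and $\ker\phi_x\oplus0$. Their images span $\mathbb R^{2r}$, so they are complementary Lagrangian subspaces.

A linear symplectic change of $(s,p)$ takes these subspaces to $\{p=s\}$ and $\{p=-s\}$, respectively. It changes $p^{\mathsf T}ds$ by the differential of a quadratic form, which we absorb into $t$. Thus (9) still holds.

*Construction.* The map $(x,s)$ is a submersion on $\Sigma$. Indeed, $dx$ is onto, and $ds$ is onto on its kernel $0\oplus\ker\phi_y$. By (9), $dt$ vanishes on the fibers of this map. Locally, therefore, $t=g_1(x,s)$ for a smooth function $g_1$. In the same way, $t=g_2(y,s)$. Comparing coefficients in (9) gives, along $\Sigma$,

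$$\partial_xg_1=\phi_x/\rho,\qquad \partial_yg_2=-\phi_y/\rho,\qquad \partial_sg_1=\partial_sg_2=p^{\mathsf T}. \tag{10}$$

Differentiating the last identities with $x$ fixed and with $y$ fixed, respectively, gives $\partial_s^2g_1=I$ and $\partial_s^2g_2=-I$ at the base point.

Hence, for $(x,y)$ near $\bar z$ and $s$ in a small ball,

$$\psi(x,y)=\min_s\,\big[g_1(x,s)-g_2(y,s)\big]$$

is smooth and has a unique smooth minimizer $s^\star(x,y)$. On $\Sigma$, (10) shows that $s^\star$ equals the coordinate $s$, that $\psi=0$, and that $\nabla\psi=\nabla\phi/\rho$. Thus $\psi$ is a positive smooth multiple of $\phi$ near $\bar z$.

Put $c=(s,t)$ and

$$h_1=g_1(x,s)-t,\qquad h_2=t-g_2(y,s).$$

Define $c(x,y)$ by $s=s^\star$ and $t=(g_1+g_2)/2$. Item 1 follows from the definition of $\psi$. Item 2 follows from (10) and the two submersions above.

*Curvature.* Suppose that $\phi$ is positively curved. Write a variation of $c$ as $w=(\sigma,\tau)$. At the base point, the tangent spaces of $\{h_1=0\}$ and $\{h_2=0\}$ are given by $\tau=\phi_xu$ and $\tau=-\phi_yv$. Let $Q_1(u,w)$ and $Q_2(v,w)$ be the Hessian forms of $h_1$ and $h_2$ on these spaces.

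On triples $(u,v,w)$ satisfying both tangency conditions, $Q_1+Q_2$ is positive definite. Indeed, its minimum over $\sigma$ is the Hessian form of $\psi$ at $(u,v)\in T_{\bar z}\Sigma$, which equals that of $\phi$. When $(u,v)=0$, its value is $2\|\sigma\|^2$.

In particular, each $Q_k$ is positive definite on the subspace $w=0$. Its minimum for fixed $w$ is therefore attained and defines a quadratic form $P_k(w)$, and $P_1+P_2$ is positive definite.

Replace the shared coordinate $t$ by $t+\tfrac14(P_2-P_1)(s,t)$. This local change of coordinates preserves items 1 and 2 and both tangent spaces. It adds $\tfrac12(P_2-P_1)$ to $Q_1$ and subtracts the same form from $Q_2$. The new Hessian forms are

$$(Q_k-P_k)+\tfrac12(P_1+P_2),\qquad k=1,2,$$

and both are positive definite. This proves item 3. □
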